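# The price of feasibility in the primal-dual Newton interior-point method

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case iteration complexity of the feasible primal-dual interior-point method on convex quadratically constrained problems when its parameters are chosen in the best possible way. Each iteration takes one uncorrected Newton step, with an arbitrary scalar barrier parameter and an arbitrary step length in $(0,1]$ common to the primal and dual variables. No neighborhood of the central path is imposed.

For $m\ge34$ inequalities, accuracy $\varepsilon\le1/16$, and a bound $R\ge m^3$ on a condition measure of the starting point, the complexity is $\Theta(m\log R+\sqrt m\log(1/\varepsilon))$. From a central point it is $\Theta(\sqrt m\log(1/\varepsilon))$. There are nondegenerate problems on which every feasible run needs $\Omega(m\log R)$ iterations, whereas the method with slack variables needs $O(\log\log(1/\varepsilon))$ from the same point, independently of $m$ and $R$.

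The technique also applies to semidefinite programs of order $n$, for all Monteiro–Zhang directions with a common step length in $(0,1]$. It gives the lower bound $\Omega(\sqrt n\log(1/\varepsilon))$ from a central point. From the standard infeasible starting point, with the full residuals in the Newton system, it gives $\Omega(n\log(1/\varepsilon))$ for large $n$ and $\varepsilon\le n^{-2}$.

## 1 Introduction

A primal-dual interior-point method can treat a nonlinear inequality in two ways. The infeasible method adds a slack variable and satisfies the inequality only in the limit. Its q-quadratic convergence was proved by El-Bakry et al. [7] and by Yamashita and Yabe [20]. The feasible method keeps the inequality strictly satisfied at all iterates, as in [8, 18] and in the textbook algorithm of [5, Sect. 11.7].

Silva, Soares, and Vicente [17] asked whether the plain feasible Newton iteration is as fast as the infeasible one. They proved a q-quadratic local rate when the binding constraint functions are concave, and under an angle condition otherwise. On small test problems they observed similar iteration counts for the two methods. This leaves open how much feasibility can cost when the constraints are convex and curved, and whether a good choice of parameters can always avoid that cost.

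Upper bounds are known for related methods. Primal path following solves convex quadratically constrained problems in $O(\sqrt m)$ iterations times a logarithm that accounts for both the accuracy and the starting point [15]. Hamad and Hinder [10] recently analyzed a line search barrier method for general smooth convex constraints.

Lower bounds have mostly been studied for linear programs. Todd and Ye [19] obtained the order $m^{1/3}$, and Deza, Nematollahi, and Terlaky [6] the order $\sqrt m$ up to logarithms. Exponential bounds hold for data of very large bit length [1, 2, 11]. The published bounds known to us either concern particular step rules or confine the iterates to a neighborhood of the central path. They do not exclude that some other rule does better.

Here we allow all rules at once, including those that know the solution in advance. We require only a scalar barrier parameter, a common primal and dual step length in $(0,1]$, and no corrector terms. The results are the following.

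- On convex quadratically constrained problems, the best rule has worst-case complexity $\Theta(m\log R+\sqrt m\log(1/\varepsilon))$ for $m\ge34$, $R\ge m^3$, and $\varepsilon\le1/16$ (Theorem 5.2). Thus no rule attains a $\sqrt m$ bound from general starting points.
- The factor $m\log R$ is needed on nondegenerate problems that the infeasible method solves in $O(\log\log(1/\varepsilon))$ iterations (Theorems 3.1 and 4.1).
- In semidefinite programming, no rule and no Monteiro–Zhang symmetrization improves the order $\sqrt n\log(1/\varepsilon)$. The infeasible-start iteration with full residuals cannot even reach it (Theorem 6.1).

The proofs rest on one observation. The linearization errors of many variables can all be charged to the slack of a single curved constraint, and centering replenishes that slack no faster than the others. Feasibility then limits the steps, without any neighborhood. Our examples contain the problem $\min\{\xi^2/2:\xi\ge0\}$, on which interior-point methods are known to converge only linearly [14].

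Section 2 states the method and the complexity measure. The lower bounds are proved in Sect. 3, and the infeasible method is examined in Sect. 4. Section 5 gives a matching upper bound, Sect. 6 treats the semidefinite case, and Sect. 7 discusses the scope of the results.

## 2 The feasible primal-dual interior-point method

The problem under study is

$$
\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1}
$$

under the following assumptions.

**(A1)** The functions $f,g_1,\dots,g_m$ are convex polynomials of degree at most two.

**(A2)** There is a strictly feasible point, and the solution set is nonempty and bounded.

The level sets of $f$ on the feasible region are then compact. We write $f_*$ for the optimal value, $s(x)=-g(x)$ for the slacks, and $\ell(x,z)=f(x)+g(x)^\top z$ for the Lagrangian. The vector of ones is $e$, and $\log$ is the natural logarithm. With $w=(x,z)$, $S=\operatorname{diag}(s(x))$, and $Z=\operatorname{diag}(z)$, the central path is defined by

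$$
\nabla_x\ell(x,z)=0,\qquad Sz=\mu e,\qquad s(x)>0,\quad z>0.\tag{2}
$$

Linearizing these equations gives

$$
\begin{pmatrix}\nabla^2_{xx}\ell(x,z)&\nabla g(x)\\-Z\nabla g(x)^\top&S\end{pmatrix}
\begin{pmatrix}\Delta x\\\Delta z\end{pmatrix}
=-\begin{pmatrix}\nabla_x\ell(x,z)\\Sz-\mu e\end{pmatrix}.\tag{3}
$$

Eliminating $\Delta z$ leaves a system with matrix

$$
W=\nabla^2_{xx}\ell(x,z)+\sum_{i=1}^m\frac{z_i}{s_i}\nabla g_i(x)\nabla g_i(x)^\top .
$$

This matrix is positive definite when $s,z>0$. Indeed, along a nonzero null vector every $g_i$ would be constant and $f$ would be affine, so some level set would be unbounded.

**Algorithm 2.1** (Feasible method with free parameters)

Let $w_0=(x_0,z_0)$ satisfy $s(x_0)>0$ and $z_0>0$. For $k=0,1,2,\dots$

*Step 1.* Select any $\mu_k>0$ and solve (3) at $w_k$ for $\Delta w_k$.

*Step 2.* Select any $\alpha_k\in(0,1]$ for which $w_{k+1}=w_k+\alpha_k\Delta w_k$ has positive slacks and multipliers.

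This is the iteration of [17] with the rules for $\mu_k$ and $\alpha_k$ removed. Any sequence it can generate is called a *run*.

To measure the quality of the starting point, let

$$
\nu=\min_i\,(z_0)_i\,s_i(x_0),\qquad L=\{x: g(x)\le0,\ f(x)\le f(x_0)+m\nu\},
$$

and

$$
R(w_0)=\frac1\nu\max\Big\{\frac{f(x_0)-f_*}{m},\ \max_i\max_{x\in L}\,(z_0)_i\,s_i(x)\Big\}.\tag{4}
$$

This number is finite, at least one, and invariant under affine changes of variables. It bounds the initial optimality gap, the spread of the initial complementarity products, and the factor by which a slack can grow in $L$.

An *$\varepsilon$-solution* is a feasible point with $f(x)-f_*\le\varepsilon m\nu$. For a central starting point, $m\nu$ is the initial duality gap.

For a given problem and starting point, consider the length of the shortest run that reaches an $\varepsilon$-solution. We let $N(m,R,\varepsilon)$ be the supremum of this length over all problems with $m$ constraints satisfying A1–A2 and all starting points with $R(w_0)\le R$. The corresponding supremum over starting points on the central path is $N_c(m,\varepsilon)$.

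## 3 Analysis of the lower bounds

Let $q=m-2\ge32$ and $c\in(0,1/2]$. In the variables $\xi,\eta\in\mathbb R^q$ and $t_1,t_2\in\mathbb R$, consider

$$
\begin{aligned}
\min\quad&t_1+t_2+2c\,e^\top\xi\\
\text{s.t.}\quad&\tfrac12\|\xi\|^2-t_1\le0,\qquad\tfrac12\|\eta\|^2-t_2\le0,\qquad-\xi\le0.
\end{aligned}\tag{5}
$$

Denote the slacks of the two quadratic constraints by $\sigma_1,\sigma_2$, their multipliers by $\omega_1,\omega_2$, and the multipliers of the bounds by $\zeta$.

The unique solution is the origin, with $f_*=0$, $\omega_1=\omega_2=1$, and $\zeta=2ce$. The constraint gradients are linearly independent there and strict complementarity holds. The Hessian of the Lagrangian is the identity on the critical subspace, which is the $\eta$-space. So (5) satisfies all the assumptions of [17] except concavity.

For $r\ge0$, let $w_0(r)$ be the starting point determined by

$$
\xi=(1-c)e,\quad\zeta=(1+c)e,\quad\eta=re,\quad\omega_1=\omega_2=1,\quad\sigma_1=\sigma_2=1-c^2 .
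$$

All its complementarity products equal $\nu=1-c^2$, and $w_0(0)$ lies on the central path.

In what follows we often omit the index $k$ and mark the next iterate by a superscript $+$.

**Lemma 3.1** *In every run on (5) from $w_0(r)$, the iterates have the form*

$$
\xi=(u-c)e,\quad\zeta=(u+c)e,\quad\eta=ve,\quad\omega_1=\omega_2=1,\tag{6}
$$

*with $u>c$ and $v^+=(1-\alpha)v$. Let $\pi=u^2-c^2$ and $D_j=\pi-\sigma_j$. Then*

$$
\begin{aligned}
D_1^+&=(1-\alpha)D_1+\big(1+\tfrac q2\big)(u^+-u)^2,\\
D_2^+&=(1-\alpha)D_2+(u^+-u)^2+\tfrac q2\alpha^2v^2,
\end{aligned}\tag{7}
$$

*and $0\le D_j<u^2$ for $j=1,2$ at every iterate.*

*Proof* Suppose that (6) holds, as it does initially. The components of $\nabla_x\ell$ are $2ce+\omega_1\xi-\zeta$, $\omega_2\eta$, $1-\omega_1$, and $1-\omega_2$. The first block of (3) therefore gives

$$
\Delta\omega_1=\Delta\omega_2=0,\qquad\Delta\zeta=\Delta\xi,\qquad\Delta\eta=-\eta .
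$$

The rows associated with the bounds give $\Delta\xi=\Delta u\,e$ with $2u\Delta u=\mu-\pi$. Hence (6) is preserved, and

$$
\pi^+=(1-\alpha)\pi+\alpha\mu+(u^+-u)^2.\tag{8}
$$

The two remaining rows read $-\nabla g_j^\top\Delta x=\mu-\sigma_j$. Since $g_1$ and $g_2$ are quadratic,

$$
\begin{aligned}
\sigma_1^+&=(1-\alpha)\sigma_1+\alpha\mu-\tfrac q2(u^+-u)^2,\\
\sigma_2^+&=(1-\alpha)\sigma_2+\alpha\mu-\tfrac q2\alpha^2v^2.
\end{aligned}\tag{9}
$$

Subtracting (9) from (8) gives (7). Both $D_j$ start at zero and $\alpha\le1$, so they remain nonnegative. Strict feasibility gives $u>c$ and $D_j<\pi<u^2$. □

The barrier parameter has cancelled in (7). This is what allows us to treat all parameter rules together. The next lemma turns such a recurrence into a bound on the total progress, and it will be used again in Sect. 6.

**Lemma 3.2** *Let $M\ge8$ and $d_0,\dots,d_K\in[0,1]$. Suppose that $\alpha_k\in(0,1]$ and $h_k\in\mathbb R$ satisfy*

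$$
(1+h_k)^2d_{k+1}\ge(1-\alpha_k)d_k+M(\alpha_k^2+h_k^2),\qquad0\le k<K.\tag{10}
$$

*Then $\alpha_k\le1/2$ for these $k$, and*

$$
\sum_{k<K}\Big(\log\frac1{1-\alpha_k}+|h_k|\Big)\le2+\frac{12K}M.\tag{11}
$$

*Proof* From (10), $M(\alpha_k^2+h_k^2)\le(1+h_k)^2\le2+2h_k^2$. Hence $\alpha_k^2\le2/M\le1/4$.

Let $\rho_k=\alpha_k+2|h_k|$ and $T=\sum_{k<K}\rho_k$. Rearranging (10), we get

$$
M(\alpha_k^2+h_k^2)\le d_{k+1}-d_k+\alpha_kd_k+(2h_k+h_k^2)d_{k+1}\le d_{k+1}-d_k+\rho_k+h_k^2 .
$$

Since $\rho_k^2\le5(\alpha_k^2+h_k^2)$ and $(M-1)/5\ge M/6$, it follows that

$$
\frac M6\rho_k^2\le d_{k+1}-d_k+\rho_k .
$$

Summation and the Cauchy–Schwarz inequality give

$$
T^2\le K\sum_{k<K}\rho_k^2\le\frac{6K}M(1+T).
$$

Thus $T-1\le T^2/(1+T)\le6K/M$. Finally, $-\log(1-\alpha)\le2\alpha$ on $[0,1/2]$, so the left side of (11) is at most $2T$. □

**Theorem 3.1** *Let $q\ge32$, $c\in(0,1/2]$, and $0<\varepsilon\le1/16$. If the $k$-th iterate of a run on (5) from $w_0(r)$ is an $\varepsilon$-solution, then*

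$$
k\ge\sqrt{\frac q8}\,\log\frac1{3\varepsilon+c^2}.\tag{12}
$$

*If $r\ge1$, then also*

$$
k\ge\frac q{48}(\log r-2).\tag{13}
$$

*Proof* At a point of the form (6) with $u>c$,

$$
f=\sigma_1+\sigma_2+\tfrac q2\big[(u-c)(u+3c)+v^2\big],\qquad\pi\le(u-c)(u+3c)\le2\pi.\tag{14}
$$

An $\varepsilon$-solution therefore satisfies $\pi_k+v_k^2\le2\varepsilon m/q\le3\varepsilon$.

By Lemma 3.1, $\frac q2(u^+-u)^2\le D_1^+<(u^+)^2$. Hence $u<(1+\sqrt{2/q})\,u^+$ at every step. Since $u_0=1$ and $u_k^2\le3\varepsilon+c^2$, we obtain (12).

Now let $r\ge1$, and let $K$ be the first index with $v_K<\max\{1,u_K\}$. Since $v_k<1$, we have $K\le k$. Define

$$
h=\frac{u^+-u}u,\qquad d=\frac{D_1+D_2}{2u^2}\in[0,1).
$$

Before index $K$ we have $v\ge u$. Adding the two equations in (7) and dividing by $2u^2$ then gives (10) with $M=q/4$. Moreover,

$$
\log v_K<\max\{0,\log u_K\}\le\sum_{j<K}|h_j| .
$$

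Using $v_K=r\prod_{j<K}(1-\alpha_j)$ and Lemma 3.2, we conclude that

$$
\log r=\sum_{j<K}\log\frac1{1-\alpha_j}+\log v_K\le2+\frac{48K}q .
$$

This proves (13). □

The bound (13) comes from a conflict between the two curved constraints. The second permits a long step only after the complementarity products have been raised to the order of $\|\eta\|^2$. The first permits them to be raised quickly only if the steps are long enough to restore centrality.

*Remark 3.1* Rules that keep the barrier parameter bounded do much worse. If $\mu_k\le1$ for all $k$, as in the experiments of [17], then (9) gives $\sigma_2\le1$ and $\frac q2(v-v^+)^2<1$. At least $(r-1)\sqrt{q/2}$ iterations are then needed, which is exponential in the bit length of $r$.

*Remark 3.2* The restriction behind (12) is present in every convex quadratic program written in epigraph form. Consider $\min\{t+a^\top\xi:\frac12\xi^\top Q\xi\le t,\ A\xi\le b\}$, where $A$ has $q$ rows, and start on the central path. Let $G$ be the sum of the complementarity products of the linear constraints, let $\sigma$ be the slack of the quadratic one, and let $E=(\xi^+-\xi)^\top Q(\xi^+-\xi)$. The multiplier of the quadratic constraint stays equal to one and $\nabla_x\ell$ stays zero. Hence

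$$
G^+=(1-\alpha)G+\alpha q\mu+E,\qquad\sigma^+=(1-\alpha)\sigma+\alpha\mu-E/2 .
$$

The argument of Lemma 3.1, applied to $G-q\sigma$, shows that every step satisfies $E<2G^+/(q+2)$.

## 4 The infeasible primal-dual interior-point method

The infeasible method regards $s$ as an independent variable. It applies Newton's method to

$$
\nabla_x\ell(x,z)=0,\qquad g(x)+s=0,\qquad Sz=\mu e,\tag{15}
$$

and keeps only $s$ and $z$ positive. We start it on (5) from the same point $w_0(r)$, with $s=-g(x_0)$.

**Theorem 4.1** *Let $c=1/2$ and $r\ge0$. Choose $\mu_k=\pi_k^2/4$, where $\pi_k$ is the common complementarity product of the bounds. Then unit steps keep $s$ and $z$ positive, and*

$$
\pi_k\le\tfrac34\big(\tfrac{15}{16}\big)^{2^k-1}.
$$

*For $k\ge2$, the residual of (15) with $\mu=0$ is at most $m\pi_k$ in the maximum norm. If $0<\varepsilon\le1/16$ and $k\ge5+\log_2\log(1/\varepsilon)$, then increasing $t_1$ by the residual of the first constraint turns $x_k$ into a strictly feasible $\varepsilon$-solution.*

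*Proof* The rows of the Newton system that led to (6) and (8) are unchanged. With $\alpha=1$ they give $v^+=0$ and

$$
u^+=\frac{u^2+c^2+\mu}{2u}\ge\sqrt{c^2+\mu}>c .
$$

The slack variables of the quadratic constraints now satisfy $\sigma_j^+=\mu$. So all slacks and multipliers stay positive.

As long as $\pi\le1$, we have $|u^+-u|=(\pi-\mu)/(2u)\le\pi$, and (8) gives $\pi^+\le\frac54\pi^2$. The bound on $\pi_k$ follows by induction from $\pi_0=3/4$.

After a unit step, the residuals of the two quadratic equations in (15) are $\frac q2(u^+-u)^2$ and $\frac q2v^2$. The first is at most $\frac q2\pi^+$ by (8), and the second vanishes after the second step. Also $\sigma_j^+=\mu\le\pi^+$ and $\nabla_x\ell=0$. This proves the residual bound.

After the increase of $t_1$, both true slacks equal $\mu_{k-1}$, and (14) gives $f\le m\pi_k$. For the stated values of $k$ we have $2^k-1\ge16\log(1/\varepsilon)$, and hence $\pi_k\le\frac34\varepsilon=\nu\varepsilon$. □

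For example, take $c=1/2$, $q=10^6$, and $r=10^3$. Ten iterations of the infeasible method suffice for $\varepsilon=10^{-12}$. By (13), every feasible run needs more than $10^5$ iterations even for $\varepsilon=1/16$. From the central point $w_0(0)$, the feasible method still needs $\Omega(\sqrt m)$ iterations on this problem, by (12).

## 5 A matching upper bound

We now show that Theorem 3.1 is sharp in order. The tools are classical: self-concordance [15] and a primal-dual merit function of the kind used in [3, 4].

### 5.1 Step size calculation

Fix $\mu>0$ and a point $w$ with $s,z>0$. Let $p_i=s_iz_i/\mu$ and define

$$
\phi_\mu(x)=\frac{f(x)}\mu-\sum_i\log s_i(x),\qquad V_\mu(w)=\phi_\mu(x)+\sum_i(p_i-1-\log p_i).
$$

Note that $V_\mu\ge\inf\phi_\mu$. The solution of (3) satisfies $W\Delta x=-\mu\nabla\phi_\mu(x)$. We measure its size by

$$
\delta^2=\frac{\Delta x^\top W\Delta x}\mu+\sum_i\frac{(1-p_i)^2}{p_i},\qquad\Gamma=2+\delta^2 .
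$$

**Lemma 5.1** *Under A1–A2, the step length $\alpha=1/(14\Gamma)$ keeps the slacks and multipliers positive and decreases $V_\mu$ by at least $\delta^2/(28\Gamma)$.*

*Proof* Set

$$
a_i=-\frac{\nabla g_i^\top\Delta x}{s_i},\quad b_i=\frac{\Delta z_i}{z_i},\quad\chi_i=\frac{\Delta x^\top\nabla^2g_i\,\Delta x}{2s_i},\quad\chi_0=\frac{\Delta x^\top\nabla^2f\,\Delta x}{2\mu}.
$$

Then $s_i^+=s_i(1+\alpha a_i-\alpha^2\chi_i)$ and $z_i^+=z_i(1+\alpha b_i)$. The second block of (3) says that $p_i(a_i+b_i)=1-p_i$, so

$$
\delta^2=2\chi_0+\sum_{i=1}^mp_i\big[a_i^2+2\chi_i+(a_i+b_i)^2\big].
$$

Since $1/p_i\le2+(1-p_i)^2/p_i\le\Gamma$, we obtain

$$
\sum_{i=1}^m(a_i^2+2\chi_i)\le\Gamma\delta^2,\qquad\sum_{i=1}^mb_i^2\le2\Gamma\delta^2.\tag{16}
$$

As $\alpha^2\Gamma\delta^2\le1/196$, the relative changes in $s_i$ and $z_i$ are smaller than $1/2$. This proves positivity.

Up to a constant, $V_\mu=(f+s^\top z)/\mu-2\sum_i\log s_i-\sum_i\log z_i$. Its derivative along $\Delta w$ is

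$$
\nabla\phi_\mu^\top\Delta x+\sum_i(p_i-1)(a_i+b_i)=-\delta^2 .
$$

We bound the remainders of its three terms. For the first, the remainder is

$$
\alpha^2\chi_0+\alpha^2\sum_{i=1}^mp_i\big[a_ib_i-\chi_i(1+\alpha b_i)\big]\le\tfrac12\alpha^2\delta^2,
$$

because $a_ib_i\le(a_i+b_i)^2/4$. For the other two we use $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. By (16), their remainders are at most

$$
2\sum_{i=1}^m\big[\alpha^2\chi_i+(\alpha a_i-\alpha^2\chi_i)^2\big]\le4\Gamma\alpha^2\delta^2
\qquad\text{and}\qquad
\alpha^2\sum_{i=1}^mb_i^2\le2\Gamma\alpha^2\delta^2 .
$$

The change in $V_\mu$ is therefore at most $-\alpha\delta^2+7\Gamma\alpha^2\delta^2=-\delta^2/(28\Gamma)$. □

### 5.2 Update of the barrier parameter

Let $\gamma=1/(10\sqrt m)$. We use the following standard fact [5, Sect. 9.6]. Under A1–A2 the function $\phi_\mu$ is strictly convex and self-concordant. Consequently, if its Newton decrement

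$$
\Lambda_\mu=\big(\nabla\phi_\mu^\top(\nabla^2\phi_\mu)^{-1}\nabla\phi_\mu\big)^{1/2}
$$

is at most $0.68$ at $x$, then $\phi_\mu(x)-\inf\phi_\mu\le\Lambda_\mu^2$.

**Lemma 5.2** *Assume A1–A2 and $\delta\le1/10$, and let $\mu'=\mu/(1+\gamma)$. Then*

$$
f(x)-f_*\le2m\mu\qquad\text{and}\qquad V_{\mu'}(w)-\inf\phi_{\mu'}\le\tfrac18 .
$$

*Proof* The hypothesis implies $0.9\le p_i\le1.11$ and $\|p-e\|\le0.11$. By (16), $|b_i|\le0.21$.

Let $H=\nabla^2_{xx}\ell(x,z)$ and $\tilde z=z+\Delta z\ge z/2$. By (3), the quadratic function $\ell(\cdot,\tilde z)$ has gradient $-H\Delta x$ at $x$. Its Hessian is at least $H/2$. Weak duality gives

$$
f_*\ge\inf\ell(\cdot,\tilde z)\ge f(x)-s^\top\tilde z-\Delta x^\top H\Delta x\ge f(x)-(1.11\cdot1.21\,m+0.01)\mu .
$$

This proves the first claim.

Since $W/\mu\preceq1.11\,\nabla^2\phi_\mu$, we have $\Lambda_\mu^2\le1.11\,\delta^2$, so $\Lambda_\mu\le0.11$. Write $B=-\sum_i\log s_i$. Then

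$$
\nabla\phi_{\mu'}=(1+\gamma)\nabla\phi_\mu-\gamma\nabla B,\qquad\nabla^2\phi_{\mu'}\succeq\nabla^2\phi_\mu\succeq\tfrac1m\nabla B\nabla B^\top .
$$

Hence $\Lambda_{\mu'}\le(1+\gamma)\Lambda_\mu+\gamma\sqrt m\le0.221$.

The new ratios $p'=(1+\gamma)p$ satisfy $p_i'\ge0.9$ and $\|p'-e\|\le0.221$. Using $t-1-\log t\le(t-1)^2/t$, we get

$$
V_{\mu'}(w)-\inf\phi_{\mu'}\le0.221^2\,(1+1/0.9)<\tfrac18 .\qquad\square
$$

**Algorithm 5.1** (A parameter rule for Algorithm 2.1)

Given $R\ge R(w_0)$, set $\mu=R\nu$. If $w_0$ is on the central path, set $\mu=\nu$ instead. Repeat the following.

*Step 1.* Solve (3) and compute $\delta$.

*Step 2.* If $\delta>1/10$, take the step of Lemma 5.1 and return to Step 1.

*Step 3.* If $2\mu\le\varepsilon\nu$, stop. Otherwise divide $\mu$ by $1+\gamma$.

**Theorem 5.1** *Assume A1–A2, $R\ge\max\{2,R(w_0)\}$, and $0<\varepsilon\le1/2$. Algorithm 5.1 stops at an $\varepsilon$-solution after $O(m\log R+\sqrt m\log(1/\varepsilon))$ solutions of (3). From a central point the bound is $O(\sqrt m\log(1/\varepsilon))$. The constants are absolute.*

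*Proof* By Lemma 5.1, each step decreases $V_\mu$ by at least $1/5628$. By Lemma 5.2, each reduction of $\mu$ is therefore followed by at most $704$ steps before Step 3 is reached again, and the final point is an $\varepsilon$-solution. There are $O(\sqrt m\log(2R/\varepsilon))$ reductions. From a central point there are $O(\sqrt m\log(2/\varepsilon))$, and $\delta=0$ initially.

It remains to count the steps taken with $\mu=R\nu$. By (4), the initial ratios $p_i$ lie in $[1/R,1]$, so $V_\mu(w_0)\le\phi_\mu(x_0)+m\log R$.

Let $x$ be strictly feasible and let $t=\max\{1,(f(x)-f(x_0))/(m\nu)\}$. By convexity, $x'=x_0+(x-x_0)/t$ belongs to $L$. Concavity of $s_i$ and (4) give $s_i(x)\le t\,s_i(x')\le tR\,s_i(x_0)$. If $t=1$, then

$$
\phi_\mu(x_0)-\phi_\mu(x)\le\frac{f(x_0)-f_*}{R\nu}+m\log R\le m+m\log R .
$$

If $t>1$, then

$$
\phi_\mu(x_0)-\phi_\mu(x)\le-\frac{mt}R+m\log(tR)\le2m\log R .
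$$

Thus $V_\mu(w_0)-\inf\phi_\mu\le m(1+3\log R)$, and $O(m\log R)$ steps are taken with the first value of $\mu$. □

### 5.3 The worst-case complexity

**Theorem 5.2** *For $m\ge34$, $R\ge m^3$, and $0<\varepsilon\le1/16$,*

$$
N(m,R,\varepsilon)=\Theta\Big(m\log R+\sqrt m\,\log\frac1\varepsilon\Big),\qquad N_c(m,\varepsilon)=\Theta\Big(\sqrt m\,\log\frac1\varepsilon\Big),
$$

*with absolute constants. The lower bounds hold already for nondegenerate problems with a linear objective and only two nonlinear constraints.*

*Proof* The upper bounds follow from Theorem 5.1. For the lower bounds, take $c=\sqrt\varepsilon$ in (5). Then the right side of (12) is at least $\frac12\sqrt{q/8}\,\log(1/\varepsilon)$. With $r=0$, this settles $N_c$.

For $N$, take $r=\sqrt{R/(2m)}\ge2$. By (14),

$$
f(x_0)+m\nu\le2m+\tfrac12mr^2\le mr^2 .
$$

All three terms of the objective in (5) are nonnegative on the feasible region. On $L$ we therefore have $\sigma_j\le t_j\le mr^2$ and $(1+c)\xi_i\le\frac32\sqrt{2m}\,r\le mr^2$. Hence $R(w_0(r))\le mr^2/\nu\le R$.

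Since $2\exp(4)\,m\le m^{2.4}\le R^{0.8}$, we have $\log r-2\ge\frac1{10}\log R$. By (13), every run needs at least $q\log R/480$ iterations. The larger of the two lower bounds is at least half their sum. □

## 6 The semidefinite case

Interior-point methods for semidefinite programming always keep their iterates strictly inside a curved cone, so the same mechanism applies. Consider the following pair, in symmetric matrices of order $n$:

$$
\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad\max\{b^\top y:\mathcal A^*y+S=C,\ S\succeq0\}.
$$

For a nonsingular matrix $P$, let $H_P(U)$ be the symmetric part of $PUP^{-1}$. The Monteiro–Zhang direction [13] solves

$$
\begin{gathered}
\mathcal A\Delta X=b-\mathcal AX,\qquad\mathcal A^*\Delta y+\Delta S=C-\mathcal A^*y-S,\\
H_P(\Delta X\,S+X\Delta S)=H_P(\mu I-XS).
\end{gathered}\tag{17}
$$

The AHO, HKM, and NT directions are special cases. A *run* now selects, at each iteration, any $\mu_k\ge0$, any $P_k$ for which (17) has a unique solution, and any common step length $\alpha_k\in(0,1]$ that keeps $X$ and $S$ positive definite. The primal and dual residuals at iterate $k$ equal their initial values multiplied by $\theta_k=\prod_{j<k}(1-\alpha_j)$.

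We use a building block $\mathcal B(\lambda_*)$ of order $q+2$, where now $q\ge2$ and $\lambda_*\in[0,1]$. With $Y$ denoting the trailing $2\times2$ submatrix of $X$, it is

$$
\min\ \lambda_*Y_{22}\quad\text{s.t.}\quad Y_{11}=\lambda_*,\qquad X_{ii}-\sqrt{2/q}\,Y_{12}=0\ \ (i=1,\dots,q),\qquad X\succeq0 .
$$

For scalars $\lambda,u,t$ and $a=\sqrt{q/2}\,u$, define

$$
X=\operatorname{diag}\left(uI_q,\begin{pmatrix}\lambda&a\\a&t\end{pmatrix}\right),\quad
S=\operatorname{diag}\left(uI_q,\begin{pmatrix}t&-a\\-a&\lambda\end{pmatrix}\right),\quad
y=-(t,ue).\tag{18}
$$

Such a point satisfies all the linear equations except possibly one primal and one dual equation, each with residual $\lambda_*-\lambda$. Moreover,

$$
XS=\operatorname{diag}(u^2I_q,\ \sigma I_2),\qquad\sigma=\lambda t-\tfrac q2u^2.\tag{19}
$$

Let $\kappa=1+q/2$. We start from $(\lambda,u,t)=(1,1,\kappa)$, where $XS=I$.

**Lemma 6.1** *Consider a run on a direct sum of such blocks, each started in this way. Every block keeps the form (18), with $\lambda_k=\lambda_*+\theta_k(1-\lambda_*)$. In each block, the quantities*

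$$
D=u^2-\sigma,\qquad h=\frac{u^+-u}u,\qquad\beta=\alpha\Big(1-\frac{\lambda_*}\lambda\Big)
$$

*satisfy $2hu^2=\alpha(\mu-u^2)$, $0\le D<u^2$, and*

$$
D^+\ge(1-\alpha)D+\kappa(h+\beta)^2u^2.\tag{20}
$$

*Proof* Since $\lambda,u>0$, we can define a direction of the form (18) in each block by

$$
\Delta\lambda=\lambda_*-\lambda,\qquad2u\Delta u=\mu-u^2,\qquad\lambda\Delta t+t\Delta\lambda-qu\Delta u=\mu-\sigma .
$$

It satisfies the first two equations of (17). Differentiating (19) shows that it also satisfies $\Delta X\,S+X\Delta S=\mu I-XS$, without any symmetrization. It is therefore the solution of (17), whatever $P$ is.

Expanding $(u^+)^2$ and $\sigma^+$ and using $\alpha\Delta\lambda=-\beta\lambda$, we find

$$
D^+=(1-\alpha)D+\kappa h^2u^2+\beta\,\alpha\lambda\Delta t .
$$

Since $\lambda t=\kappa u^2-D$ and $\alpha(\mu-\sigma)=2hu^2+\alpha D$,

$$
\alpha\lambda\Delta t=\alpha(\mu-\sigma)+qhu^2+\beta\lambda t=\kappa(2h+\beta)u^2+(\alpha-\beta)D .
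$$

Consequently

$$
D^+=(1-\alpha)D+\kappa(h+\beta)^2u^2+\beta(\alpha-\beta)D .
$$

We have $0\le\beta\le\alpha\le1$, and $D=0$ initially. Induction gives $D\ge0$ and (20). Positive definiteness gives $\sigma>0$, that is, $D<u^2$. □

**Theorem 6.1**

(i) *For each $n\ge4$ there is a semidefinite program of order $n$ for which $X_0=S_0=I$ is feasible and the following holds for every run from this point and every $\varepsilon>0$. If $X_k\bullet S_k\le\varepsilon n$, then*

$$
k\ge\sqrt{\frac n8}\,\log\frac1{2\varepsilon}.
$$

(ii) *For each even $n\ge832$ there is a semidefinite program of order $n$, with a complementary optimal pair satisfying $X_*\preceq I$ and $S_*\preceq I$, for which the following holds for every run from $X_0=S_0=I$ and every $\varepsilon>0$. If the primal residual at iterate $k$ is at most $\varepsilon$ times the initial one in norm, then*

$$
k\ge\frac n{1248}\Big(\log\frac1{n\varepsilon}-2\Big).
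$$

*Proof* We work with the starting point above. Since $X_0S_0=I$, the substitution $X\mapsto X_0^{-1/2}XX_0^{-1/2}$, $S\mapsto X_0^{1/2}SX_0^{1/2}$ maps it to $(I,I)$. This substitution preserves the semidefinite order and $X\bullet S$. It also maps runs to runs, since it only changes the matrices $P_k$.

(i) Take the single block $\mathcal B(1)$, so that $\kappa=n/2$ and $\beta=0$. Lemma 6.1 gives $\kappa(u^+-u)^2<(u^+)^2$, and hence $u_k\ge\exp(-k/\sqrt\kappa)$. On the other hand, $qu_k^2\le X_k\bullet S_k\le\varepsilon n$ implies $u_k^2\le2\varepsilon$.

(ii) Take the direct sum of $\mathcal B(0)$ and $\mathcal B(1/\kappa)$ with the same $q$, so that $\kappa=n/4$. In each block, $(\lambda,u,t)=(\lambda_*,0,0)$ gives a feasible complementary pair. The trailing $2\times2$ submatrices of $X_0-X_*$ and $S_0-S_*$ have positive diagonal and determinant $1-\kappa\lambda_*\ge0$. Thus $X_*\preceq X_0$ and $S_*\preceq S_0$.

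By Lemma 6.1, both blocks have the same $u$ and $h$. In the first block $\beta=\alpha$, so (20) gives $\kappa(h+\alpha)^2<(1+h)^2$. Since $\mu\ge0$, we have $h\ge-\alpha/2$. The ratio $(h+\alpha)/(1+h)$ is nondecreasing in $h$ and is therefore at least $\alpha/2$. Hence every step has $\alpha<2/\sqrt\kappa<1/2$.

We may assume $\theta_k\le\varepsilon<1/n$. Let $k_0$ be the first index with $\theta_{k_0}\le1/\kappa$. Then $\theta_{k_0}>1/(2\kappa)>1/n$, so $k_0<k$.

From index $k_0$ on, the second block has $\lambda\le2/\kappa$, and so $\beta=\tau\alpha$ with $0\le\tau\le1/2$. As a quadratic form in $(h,\alpha)$, the expression $(h+\alpha)^2+(h+\tau\alpha)^2$ has determinant $(1-\tau)^2\ge1/4$ and trace $3+\tau^2\le13/4$. It is therefore at least $(\alpha^2+h^2)/13$.

Add (20) for the two blocks and divide by $2u^2$. This gives (10), where $d$ is the average of $D/u^2$ over the blocks and $M=\kappa/26=n/104\ge8$. Lemma 3.2, applied from $k_0$ to $k$, yields

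$$
\log\frac1{n\varepsilon}\le\log\frac{\theta_{k_0}}{\theta_k}\le2+\frac{1248\,k}n .\qquad\square
$$

Part (i) matches the short-step upper bound of [13], on one fixed problem for all accuracies.

Part (ii) concerns the usual setting of infeasible-start analyses, in which the starting point dominates an optimal pair. Strict feasibility is not assumed in that setting, and our example does not have it. The classical upper bounds there are linear in $n$ or worse (see [12] for linear programming), and Gu and Roos [9] refuted a conjecture that would have given the order $\sqrt n$ for one particular algorithm. Homogeneous embeddings do achieve the order $\sqrt n$ [16]. Part (ii) shows that no choice of parameters or symmetrization in (17) can do the same.

## 7 Concluding remarks

The q-quadratic rate established in [17] describes the last iterations of the feasible method. With convex curved constraints, the number of earlier iterations can be much larger than for the infeasible method. Two such constraints, together with simple bounds, force a count linear in $m$ on a nondegenerate problem, whatever barrier parameters and step lengths are used.

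The lower bounds concern the iterations (3) and (17) as stated. They do not cover a separate barrier parameter for each constraint, arbitrary independent primal and dual step lengths, second-order corrections, or right-hand sides in which the residuals are weighted. They also say nothing about linear programs. Theorems 5.2 and 6.1 show that a better worst-case bound requires a change in the iteration itself, and it remains to be determined which of these changes removes the price of feasibility in general.
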